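\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1 \;\big|\; #2\big\}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\reli}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Exchange Inequality, Invariant Balls,\\
and Ranges of Averages of\\ Firmly Nonexpansive Mappings}
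\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Moffat and Wang showed that, for firmly nonexpansive mappings on a
Euclidean space, averaging and taking the range commute up to near equality.
We give a short proof of their theorem from first principles. A one-line
inequality shows that, for each point $z$ that has to be attained by the
average $T$, the mapping $x\mapsto x-Tx+z$ sends a certain ball into itself.
Any minimizer of $\|Tx-z\|$ over this ball then solves $Tx=z$. The proof uses
no monotone operator theory, no fixed point theorem, and no regularization.
\end{abstract}

\section{Overview}

In this note,
\begin{equation}
\text{$X$ is a finite-dimensional real Hilbert space,}
\end{equation}
$I$ is a nonempty finite index set, and $(\lambda_i)_{i\in I}$ are strictly
positive weights with sum $1$.

The purpose is to reprove the main result of Bauschke, Moffat and Wang
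\cite[Theorem~4.5]{BMW}, whose central assertion is the near equality
\begin{equation}
\ran\sum_{i\in I}\lambda_iT_i\approx\sum_{i\in I}\lambda_i\ran T_i
\end{equation}
for firmly nonexpansive mappings $T_i\colon X\to X$. Both the original proof
and the shorter derivation by B\`ui \cite{Bui} rest on the work of Br\'ezis and
Haraux \cite{BH} on maximally monotone operators. The proof below needs only
basic properties of the relative interior (Fact~\ref{f:ri}) and the fact that a
continuous function attains its minimum on a nonempty compact set.

Section~\ref{sec:near} reduces near equality to an inclusion.
Section~\ref{sec:ball} contains the two steps that establish this inclusion.
The theorem is deduced in Section~\ref{sec:firm}, where we also compare the
proof with earlier ones. Section~\ref{sec:mon}, which is not needed for the
theorem, applies the same argument to sums of monotone operators. Notation
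follows \cite{BMW} and \cite{Rock}.

\section{Near Equality and Near Convexity}
\label{sec:near}

For $C\subseteq X$, the symbols $\conv C$, $\aff C$, $\overline{C}$ and
$\inte C$ stand for the convex hull, the affine hull, the closure and the
interior, while $\reli C$ is the interior of $C$ relative to $\aff C$.

\begin{fact}[Rockafellar]
\label{f:ri}
\textup{(See \cite[Theorems~6.2 and~6.3]{Rock}.)}
If $C\subseteq X$ is convex, then $\reli C$ is convex,
$\overline{\reli C}=\overline{C}$, and $\reli\overline{C}=\reli C$.
\end{fact}

\begin{definition}
\textup{(See \cite[Definitions~2.3 and~2.6]{BMW}.)}
Two sets $A,B\subseteq X$ are \emph{nearly equal}, written $A\approx B$, when
$\overline{A}=\overline{B}$ and $\reli A=\reli B$. A set is \emph{nearly
convex} when it lies between some convex set and the closure of that set.
\end{definition}

The following routine observation (compare \cite[Lemma~2.9]{BMW} and
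\cite[Remark~3]{Bui}) is all we require about these notions.

\begin{lemma}
\label{l:near}
Suppose that $\reli\conv S\subseteq A\subseteq S\subseteq X$. Then $A$ and $S$
are nearly convex, $A\approx S$, and $\inte\overline{S}\subseteq A$.
\end{lemma}
\begin{proof}
Put $C=\conv S$ and let $D\in\{A,S\}$. By Fact~\ref{f:ri},
$\reli C\subseteq D\subseteq C\subseteq\overline{\reli C}$. Thus $D$ is nearly
convex and $\overline{D}=\overline{C}$, whence $\aff D=\aff C$. Taking
interiors relative to this affine subspace in $\reli C\subseteq D\subseteq C$
gives $\reli D=\reli C$. Hence $A\approx S$. Lastly,
$\inte\overline{S}\subseteq\reli\overline{C}=\reli C\subseteq A$.
\end{proof}

\section{Invariant Balls}
\label{sec:ball}

A mapping $T\colon X\to X$ is \emph{firmly nonexpansive} when, for all $x$ and
$y$ in $X$,
\begin{equation}
\label{e:firm}
\|Tx-Ty\|^2\leq\scal{x-y}{Tx-Ty}.
\end{equation}
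On expanding the square, one sees that \eqref{e:firm} is the same as
\begin{equation}
\label{e:firm2}
\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\leq\|x-y\|^2.
\end{equation}
By \eqref{e:firm2}, such a mapping is continuous, and $\Id-T$ is firmly
nonexpansive along with $T$. Our starting point is a third way of writing
\eqref{e:firm}.

\begin{lemma}[exchange inequality]
\label{l:exchange}
If $T\colon X\to X$ is firmly nonexpansive, then for all $x$ and $y$ in $X$,
\begin{equation}
\label{e:exchange}
\|x-Tx+Ty\|^2+\|y-Ty+Tx\|^2\leq\|x\|^2+\|y\|^2.
\end{equation}
\end{lemma}
\begin{proof}
With $d=Tx-Ty$, the left side is
$\|x\|^2+\|y\|^2+2\big(\|d\|^2-\scal{x-y}{d}\big)$. Now use \eqref{e:firm}.
\end{proof}

In particular, $\|x-Tx+Ty\|^2$ exceeds $\|x\|^2$ by at most a constant that
does not depend on $x$. A bound of this kind is enough to solve equations.

\begin{proposition}
\label{p:ball}
Let $T\colon X\to X$ be firmly nonexpansive, let
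$\ran T\subseteq S\subseteq X$, and suppose that
\begin{equation}
\label{e:bound}
(\forall s\in S)(\exists\gamma_s\geq0)(\forall x\in X)\quad
\|x-Tx+s\|^2\leq\|x\|^2+\gamma_s.
\end{equation}
Then $\reli\conv S\subseteq\ran T$.
\end{proposition}
\begin{proof}
Let $z\in\reli\conv S$. The hypotheses persist when $T$ and $S$ are replaced by
$T-z$ and $S-z$, so we may assume that $z=0$. Then $L=\aff S$ is a linear
subspace containing $\ran T$. Write $B_r=\menge{x\in L}{\|x\|\leq r}$.

\emph{Step 1: $\Id-T$ maps some ball $B_\rho$ into itself.}
The set $\conv S$ contains a small cube of $L$ centered at $0$, and each vertex
of the cube is a convex combination of finitely many points of $S$. Hence
$B_\delta\subseteq\conv F$ for some $\delta>0$ and some finite set
$F\subseteq S$. Put $\gamma=\max_{s\in F}\gamma_s$. Since $\|x-Tx+s\|^2$ is
convex in $s$,
\begin{equation}
\label{e:uniform}
(\forall s\in B_\delta)(\forall x\in X)\quad
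\|x-Tx+s\|^2\leq\|x\|^2+\gamma.
\end{equation}
Let $\rho=\gamma/(2\delta)$, let $x\in B_\rho$, and let $y=x-Tx$, which lies in
$L$. If $y\neq0$, then \eqref{e:uniform} with $s=\delta y/\|y\|$ gives
\begin{equation}
(\|y\|+\delta)^2\leq\rho^2+2\rho\delta\leq(\rho+\delta)^2.
\end{equation}
So $y\in B_\rho$ in every case.

\emph{Step 2: $T$ has a zero in $B_\rho$.}
Let $x$ minimize $\|Tx\|$ over the compact set $B_\rho$, and put $v=Tx$. By
Step~1, $y=x-v$ belongs to $B_\rho$. Thus \eqref{e:firm2} and minimality yield
\begin{equation}
\|v-Ty\|^2+\|Ty\|^2\leq\|v\|^2\leq\|Ty\|^2.
\end{equation}
Hence $T(x-v)=v$, and $x-v$ is again a minimizer. Repeating this, we find that
$x-nv\in B_\rho$ for every $n\in\mathbb{N}$. As $B_\rho$ is bounded, $v=0$.
\end{proof}

\section{Averages of Firmly Nonexpansive Mappings}
\label{sec:firm}

We can now prove \cite[Theorem~4.5]{BMW} in full.

\begin{theorem}[Bauschke--Moffat--Wang]
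\label{t:main}
For each $i\in I$, let $T_i\colon X\to X$ be firmly nonexpansive. Fix $j\in I$,
and put
\begin{equation}
T=\sum_{i\in I}\lambda_iT_i
\quad\text{and}\quad
S=\sum_{i\in I}\lambda_i\ran T_i.
\end{equation}
Then:
\begin{enumerate}
\item $T$ is firmly nonexpansive, $\ran T\approx S$, and both sets are nearly
convex.
\item $\ran T_j=X$ implies $\ran T=X$.
\item $0\in\bigcap_{i\in I}\overline{\ran T_i}$ implies
$0\in\overline{\ran T}$.
\item $0\in(\inte\ran T_j)\cap\bigcap_{i\in I\smallsetminus\{j\}}
\overline{\ran T_i}$ implies $0\in\inte\ran T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Averaging \eqref{e:firm} and using the convexity of $\|\cdot\|^2$ shows that
$T$ is firmly nonexpansive. Clearly $\ran T\subseteq S$. Let $s\in S$, say
$s=\sum_{i\in I}\lambda_iT_iy_i$. By the same convexity and
Lemma~\ref{l:exchange}, every $x\in X$ satisfies
\begin{equation}
\label{e:average}
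\|x-Tx+s\|^2
\leq\sum_{i\in I}\lambda_i\|x-T_ix+T_iy_i\|^2
\leq\|x\|^2+\sum_{i\in I}\lambda_i\|y_i\|^2.
\end{equation}
Proposition~\ref{p:ball} therefore gives
\begin{equation}
\label{e:sandwich}
\reli\conv S\subseteq\ran T\subseteq S.
\end{equation}

(i): Apply Lemma~\ref{l:near} to \eqref{e:sandwich}.

(ii): Here $S=X$, so $\ran T=X$ by \eqref{e:sandwich}.

(iii): By (i),
$0\in\sum_{i\in I}\lambda_i\overline{\ran T_i}\subseteq\overline{S}
=\overline{\ran T}$.

(iv): The set $U=\lambda_j\inte\ran T_j$ is an open neighborhood of $0$.
Choosing $0$ in the summands with $i\neq j$ shows that
$U\subseteq\sum_{i\in I}\lambda_i\overline{\ran T_i}\subseteq\overline{S}$.
Thus $U\subseteq\inte\overline{S}\subseteq\ran T$ by Lemma~\ref{l:near}.
\end{proof}

\begin{remark}[earlier proofs]
The proof in \cite{BMW} writes each $T_i$ as a resolvent and uses Fitzpatrick
functions to show that the $T_i$ and their sums are rectangular. It then
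combines Rockafellar's sum theorem, Minty's theorem on nearly convex ranges,
the Br\'ezis--Haraux theorem, and a calculus for sums of nearly convex sets in
an induction on the number of mappings.

The shortest earlier derivation known to us is B\`ui's
\cite[Theorem~8 and Remark~9(iii)]{Bui}. It avoids the induction and the
calculus, and it covers more general operators on Hilbert spaces. It still
needs the maximal monotonicity of $T$ and the rectangularity of each $T_i$, and
it takes the decisive inclusion in \eqref{e:sandwich} from
\cite[Lemmes~1 and~$1'$]{BH}. The classical proof of those lemmas solves
$\varepsilon x_\varepsilon+Tx_\varepsilon=z$ by Minty's surjectivity theorem
\cite{Minty}, bounds the family $(x_\varepsilon)_{\varepsilon>0}$, and lets
$\varepsilon\downarrow0$. Even when it is specialized to the present setting,
that route calls for an existence theorem for the perturbed equations and a
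passage to the limit. Neither occurs above: the solution is obtained by a
single minimization over a ball.
\end{remark}

\begin{remark}[sources of the ingredients]
The idea of proving one bound for each $s\in S$, and making these bounds
uniform around an interior point of $\conv S$, is due to Br\'ezis and Haraux
\cite{BH}. In fact, the inequality in \eqref{e:bound} reads
\begin{equation}
2\scal{x}{Tx-s}\geq\|Tx-s\|^2-\gamma_s,
\end{equation}
and discarding $\|Tx-s\|^2$ leaves an instance of the hypothesis of their
lemma (see \cite[Lemma~4]{Bui}). So Proposition~\ref{p:ball} is not new as a
statement. The simplification comes from keeping this term, which makes a ball
invariant. Inequality \eqref{e:exchange} is a rearrangement of the definition,
akin to the familiar description of monotonicity by the quadratic transport
cost. Step~2 uses the known fact that a firmly nonexpansive mapping moves a
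point of minimal displacement along a ray; see, e.g.,
\cite[Proposition~2.5]{BM}. What we have not seen elsewhere is the passage from
\eqref{e:exchange}, through \eqref{e:average}, to an invariant ball.
\end{remark}

\begin{remark}[size of a solution]
The proof also locates a solution. In the setting of Theorem~\ref{t:main}, let
$z\in\aff S$, $\delta>0$ and $r>0$. Suppose that every point of $\aff S$ within
distance $\delta$ of $z$ is a convex combination of points
$\sum_{i\in I}\lambda_iT_iy_i$ with all $\|y_i\|\leq r$. By \eqref{e:average},
we may take $\gamma=r^2$ in \eqref{e:uniform}. Hence $Tx=z$ for some $x$ with
$\|x\|\leq r^2/(2\delta)$.
\end{remark}

As in \cite{BMW}, call a firmly nonexpansive mapping $T$ \emph{asymptotically
regular} when $0\in\overline{\ran(\Id-T)}$. The principal application in that
paper follows just as it does there.

\begin{corollary}[asymptotic regularity]
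\textup{(See \cite[Theorem~4.11]{BMW}.)}
In Theorem~\ref{t:main}, if every $T_i$ is asymptotically regular, then so
is $T$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:main}(iii) to the firmly nonexpansive mappings $\Id-T_i$,
whose average is $\Id-T$.
\end{proof}

\section{Maximally Monotone Operators}
\label{sec:mon}

In \cite{BMW}, Theorem~\ref{t:main} is derived from a range formula for sums of
monotone operators. We close by showing that Proposition~\ref{p:ball} yields
that formula too. A monotone operator $A\colon X\rightrightarrows X$ is
\emph{rectangular} when
\begin{equation}
\label{e:rect}
(\forall p\in\dom A)(\forall s\in\ran A)\quad
\inf_{(u,u^*)\in\gr A}\scal{u-p}{u^*-s}>-\infty.
\end{equation}

\begin{fact}[Minty]
\label{f:Minty}
\textup{(See \cite{Minty}.)}
If $A\colon X\rightrightarrows X$ is maximally monotone, then
$J_A=(\Id+A)^{-1}$ is a firmly nonexpansive mapping from $X$ to $X$, and
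$\gr A=\menge{(J_Ax,x-J_Ax)}{x\in X}$.
\end{fact}

\begin{corollary}[Br\'ezis--Haraux]
\label{c:BH}
Let $(A_i)_{i\in I}$ be rectangular monotone operators on $X$ whose sum $A$ is
maximally monotone. Then $\ran A\approx\sum_{i\in I}\ran A_i$, and both sets
are nearly convex.
\end{corollary}
\begin{proof}
A common shift of the variable changes neither the hypotheses nor the ranges,
so we may assume that $0\in\dom A=\bigcap_{i\in I}\dom A_i$. Put $T=\Id-J_A$
and $S=\sum_{i\in I}\ran A_i$. By Fact~\ref{f:Minty}, $T$ is firmly
nonexpansive and $\ran T=\ran A\subseteq S$. Let $s=\sum_{i\in I}s_i$, where
$s_i\in\ran A_i$. Adding the bounds \eqref{e:rect} for $A_i$ at $(0,s_i)$, we
obtain $\beta\geq0$ such that $\scal{u}{u^*-s}\geq-\beta$ for all
$(u,u^*)\in\gr A$. For $x\in X$, the pair $(u,u^*)=(x-Tx,Tx)$ lies in $\gr A$,
and so
\begin{equation}
\|x-Tx+s\|^2-\|x\|^2
=\|s\|^2-\|u^*\|^2-2\scal{u}{u^*-s}
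\leq\|s\|^2+2\beta.
\end{equation}
Proposition~\ref{p:ball} and Lemma~\ref{l:near} finish the proof.
\end{proof}

\begin{remark}
Positive multiples of rectangular operators are rectangular, so
Corollary~\ref{c:BH} covers weighted sums. If each $A_i$ is maximally monotone
and $\bigcap_{i\in I}\reli\dom A_i\neq\varnothing$, as in
\cite[Theorems~3.15 and~3.16]{BMW}, then the sum is maximally monotone by
Rockafellar's theorem \cite{RockSum}, and the corollary applies.
\end{remark}

\end{document}
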